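# ASYMPTOTICALLY EXACT DUALITY FOR THE PLANAR INVERSE WEBER PROBLEM WITH RANDOM CUSTOMERS AND A NEAR-OPTIMAL SITE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the planar inverse Weber problem, the locations and demands of $m$ customers and a quadratic cost term undergo the smallest least-squares change that makes a given site optimal. This is a nonconvex program with $m$ second-order cone complementarity constraints, and it has a Lagrangian dual in two variables. Suppose that the customers are drawn independently from a bounded density that is continuous and positive at the site, that the demands are bounded away from zero and infinity, and that the site minimizes the expected cost. We prove that the duality gap is positive with probability $(12+o(1))/\log m$, and that with probability tending to one the dual yields the unique global solution. The optimal value, multiplied by $\log m$, has an explicit limit law, which calibrates a relocation test proposed by Zhang, Zhang, Wu and Zhang. The optimal solution moves a customer onto the site exactly when it lies in a region whose limiting shape is half of a nephroid. The results extend to sites at which the expected cost has gradient $o(m)$.

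## 1. INTRODUCTION

An inverse optimization problem measures how far the data of a model are from data under which a given decision is optimal. When the constraints may be changed along with the objective, the problem contains complementarity conditions and is nonconvex. A stationary point then gives only an upper bound on the distance.

Burkard, Galavii and Gassner [6] solved an inverse Fermat–Weber problem in which only the demands vary. Baroughi Bonab, Burkard and Alizadeh [2] varied the locations instead. They proved NP-hardness for rectilinear and Chebyshev distances and gave a fast algorithm for squared Euclidean distances. Zhang, Zhang, Wu and Zhang [13] posed the Euclidean problem in which demands, locations and a quadratic term all vary, as the motivation for inverse quadratic programming over second-order cones. Their Theorems 4.2 and 5.1 require a constraint matrix of full row rank. In this example the matrix has size $3m\times(m+2)$, so the example itself is not covered.

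**1.1. Motivation.** A warehouse at $\hat x$ serves customers with locations $a_i\in\mathbb R^2$ and demands $w_i$. The forward problem is

$$\min_{x\in\mathbb R^2}\ \frac12x^TGx+\sum_{i=1}^m w_i\|x-a_i\|.\tag{1.1}$$

Given new estimates $(\bar G,\bar w,\bar a)$, the inverse problem [13, (1.4)], written in the variables of (1.1) and restricted to convex forward problems, is

$$\begin{aligned}\sigma^*=\min\ &\|G-\bar G\|_F^2+\sum_i(w_i-\bar w_i)^2+\sum_i\|a_i-\bar a_i\|^2\\ \text{s.t. }&\hat x\text{ solves (1.1)},\quad G\succeq0,\quad w\ge0.\end{aligned}\tag{1.2}$$

The rule proposed in [13] is to relocate the warehouse when $\sigma^*$ exceeds a threshold $\alpha$ chosen by the manager. This raises the following question. *If the warehouse is still well placed and only the sample of customers is new, how large is $\sigma^*$, and can it be computed globally?* Without an answer, the manager can neither choose $\alpha$ nor verify that it has been exceeded.

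**1.2. The main results and paper organization.** Put $z_i=\bar a_i-\hat x$ and $\xi_i=z_i/\|z_i\|$. The negative gradient of the estimated cost at $\hat x$ is

$$S=\sum_i\bar w_i\xi_i-\bar G\hat x .$$

**Assumption 1.1.** The following hold as $m\to\infty$.

(i) The points $\bar a_i$ are independent and have a common bounded density $p$, which does not depend on $m$.

(ii) The data $\hat x$, $\bar G\succeq0$ and $\bar w_i$ are deterministic and may depend on $m$. The $\bar w_i$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. Moreover $\hat x\to x_\infty$, where $p$ is continuous at $x_\infty$ and $\rho:=p(x_\infty)>0$.

(iii) $\|\mathbb ES\|=o(m)$.

Define

$$s=\sqrt m+\|\mathbb ES\|,\qquad L=\log\frac ms,\qquad W=\sum_i\bar w_i^2,\qquad h=\frac\pi2\rho WL.$$

Then $L\to\infty$. The site minimizes the expected cost, measured relative to the cost at $\hat x$, exactly when $\mathbb ES=0$. In that case $L=\frac12\log m$. Under Assumption 1.1 we prove the following.

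- The two-variable dual of (1.2) has a gap with probability $(6+o(1))/L$. The constant depends neither on the density nor on the demands (Theorem 5.1).
- The optimal value is $(1+o_P(1))\|S\|^2/h$, and the relative duality gap is $O_P(1/m)$ (Theorem 5.2).
- The customers moved onto $\hat x$ are those in an asymptotic half nephroid. Their total demand is $(3+o_P(1))\|S\|/L$ (Theorem 5.3).

These limits are approached slowly. For unit demands, $\mathbb ES=0$ and a density that is Lipschitz at a fixed site, Theorem 6.1 therefore gives a formula for $\sigma^*$ with error $O_P(m^{-1/4}\log m)$.

Small duality gaps for separable problems go back to Aubin and Ekeland [1], whose rounding argument we use. See Dyer and Frieze [9] for random knapsack problems. Those results do not make the gap zero. Exactness of convex relaxations is known for certain random quadratic programs [5] and for small perturbations of regular instances [8]. Our setting differs from the latter in that a growing number of cone constraints move to their vertices. The conditioning on all but one customer in Section 5 is in the spirit of Beier and Vöcking [3].

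The closest limit laws are those for Wasserstein projections, due to Blanchet, Kang and Murthy [4] and refined in [11]. They treat smooth estimating equations, and [12] treats jumps across a decision boundary. Our equation involves $z/\|z\|$, whose Jacobian is not locally square integrable in the plane. The same divergence is known to affect remainder terms for the spatial median [7]. Here it determines the leading term, and it is also the reason why the gap disappears.

Section 2 collects the tools. Section 3 derives the dual problem, and Section 4 studies how one customer responds to a change of the multiplier. The main theorems are proved in Section 5 and applied to the threshold in Section 6.

We write $B(\lambda,\delta)$ for a closed disc, $|A|$ for area or arc length, $t_+=\max\{t,0\}$, and $v^\perp$ for the rotation of $v$ by $\pi/2$. For $z\ne0$ we put $\xi=z/\|z\|$. The Jacobian is denoted by $\mathcal J$. The positive constants $c,C$ depend only on $w_\pm$ and $p$, and $o_P,O_P$ refer to convergence and boundedness in probability.

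## 2. PRELIMINARIES

**2.1. Background in convex analysis.** We use two standard facts.

*Danskin's theorem* [10]. The superdifferential of the minimum of a compact family of affine functions is the convex hull of the gradients of the active functions.

*The Shapley–Folkman lemma* (see [1]). If $U_i\subset\mathbb R^2$, every point of $\sum_i\operatorname{conv}U_i$ is a sum of points $v_i\in\operatorname{conv}U_i$, with $v_i\in U_i$ for all but at most two indices.

**2.2. Basic results for a half nephroid.** Let $e$ be a unit vector and $\tau\ge0$. For $|\phi|\le\pi$ put

$$\theta_\phi=e\cos\phi+e^\perp\sin\phi,\qquad \kappa(\phi)=\cos\tfrac\phi2\,\sqrt{1+\tau\sin^2\tfrac\phi2},$$

$$N_e^\tau=\{z:\langle z,\theta_\phi\rangle\le\kappa(\phi)\text{ for all }\phi\},\qquad \gamma_e^\tau(\phi)=\kappa\theta_\phi+\kappa'\theta_\phi^\perp .$$

In complex notation $\gamma_e^0(\phi)=\frac e4\big(3\exp(i\phi/2)+\exp(3i\phi/2)\big)$. This is the arch of a nephroid between its two cusps. We call $N_e:=N_e^0$ the *half nephroid* with axis $e$.

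**Lemma 2.1.** *There is $\tau_0\in(0,1)$ such that the following hold for $\tau\le\tau_0$ and $\gamma=\gamma_e^\tau$.*

(i) *For $|\phi|<\pi$, the point $\gamma(\phi)$ is the unique point of $N_e^\tau$ at which constraint $\phi$ is active. Every other boundary point lies on the segment joining the points $\gamma(\pm\pi)=\pm\frac12\sqrt{1+\tau}\,e^\perp$.*

(ii) *The polar angle of $\gamma$, measured from $e$, increases from $-\pi/2$ to $\pi/2$. Its derivative is $\kappa(\kappa+\kappa'')/\|\gamma\|^2$, which is positive for $|\phi|<\pi$.*

(iii) *$N_e\subset N_e^\tau\subset\sqrt{1+\tau}\,N_e$, and $|N_e|=3\pi/8$.*

*Proof.* The function $\kappa+\kappa''$ is smooth in $(\tau,\phi)$. It vanishes at $\pm\pi$, since $\kappa$ is odd about these points, and it equals $\frac34\cos\frac\phi2$ for $\tau=0$. Hence it equals $(\frac34+O(\tau))\cos\frac\phi2$ and is positive on $(-\pi,\pi)$ for small $\tau$.

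Fix $t\in[-\pi,\pi]$. The derivative of $\langle\gamma(\phi),\theta_t\rangle$ is $(\kappa+\kappa'')\sin(t-\phi)$, so its maximum is attained at $\phi=t$ or $\phi=\pm\pi$. The value at $t$ is $\kappa(t)$. The values at $\pm\pi$ are at most $\frac12\sqrt{1+\tau}\,|\sin t|\le\kappa(t)$. Thus $\gamma(\phi)\in N_e^\tau$.

Every boundary point $z$ has an active constraint $\phi$. If $|\phi|<\pi$, differentiation in $\phi$ gives $z=\gamma(\phi)$. Otherwise $z\perp e$, and letting $\phi\to\pm\pi$ in the constraints shows that $z$ lies on the segment. This proves (i).

Part (ii) follows from $\gamma'=(\kappa+\kappa'')\theta_\phi^\perp$ and $\langle\gamma,e\rangle\ge0$. The inclusions in (iii) are immediate, and (ii) gives $|N_e|=\frac12\int_{-\pi}^\pi\frac34\cos^2\frac\phi2\,d\phi=3\pi/8$. □

## 3. PROBLEM REFORMULATION

Let

$$\mathcal C=\{(\omega,y,u)\in\mathbb R\times\mathbb R^2\times\mathbb R^2:\ \|u\|\le\omega,\ \langle u,y\rangle=\omega\|y\|\}.$$

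Membership in $\mathcal C$ says that $(\omega;-u)$ and $(\|y\|;y)$ are complementary in the three-dimensional second-order cone. The constraints of (1.2) hold if and only if $G\succeq0$ and there are $u_i$ with

$$(w_i,a_i-\hat x,u_i)\in\mathcal C,\qquad \sum_iu_i=G\hat x .$$

In particular, the minimum in (1.2) is attained. Attaching the multiplier $2\lambda$ to the equation gives the concave dual function $D=\psi_0+\sum_{i=1}^m\psi_i$, where

$$\psi_0(\lambda)=\min_{G\succeq0}\{\|G-\bar G\|_F^2-2\langle\lambda,G\hat x\rangle\},$$

$$\psi_i(\lambda)=\min_{(\omega,y,u)\in\mathcal C}\{(\omega-\bar w_i)^2+\|y-z_i\|^2+2\langle\lambda,u\rangle\}.\tag{3.1}$$

We have $D(0)=0$ and $d^*:=\sup D\le\sigma^*$. As in [13, Lemma 3.1], the minimizer $G(\lambda)$ defining $\psi_0$ is the projection of $\bar G+\frac12(\lambda\hat x^T+\hat x\lambda^T)$ onto the positive semidefinite cone. Thus $G(\lambda)\hat x$ is Lipschitz with constant $\|\hat x\|^2$.

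Let $U_i(\lambda)$ be the set of $u$-components of the minimizers in (3.1). By Danskin's theorem,

$$\tfrac12\partial D(\lambda)=\sum_i\operatorname{conv}U_i(\lambda)-G(\lambda)\hat x.\tag{3.2}$$

We call customer $i$ *tied* at $\lambda$ if (3.1) has more than one minimizer.

**Proposition 3.1.** *Let $\lambda^*$ maximize $D$. If $\sigma^*=d^*$, every optimal solution of (1.2) consists of $G(\lambda^*)$ and minimizers of (3.1) at $\lambda^*$. If no customer is tied at $\lambda^*$, then $\sigma^*=d^*$ and (1.2) has a unique solution.*

*Proof.* At a feasible point the Lagrangian equals the objective, which proves the first statement. If there is no tie, (3.2) shows that the unique minimizer of the Lagrangian is feasible. □

We now solve (3.1) for one customer, with estimated demand $w\in[w_-,w_+]$ and relative position $z$. We write $\psi(z,\lambda)$ and $U(z,\lambda)$ for the corresponding value and set. Until the end of Section 4, all multipliers have norm at most $\tau_0w_-$. Put $\ell=\|\lambda\|$ and $e=\lambda/\ell$. For unit vectors $\theta$ define

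$$k(\theta,\lambda)=\sqrt{(w+\ell)^2-(w-\langle\lambda,\theta\rangle)^2},\qquad F(\theta)=\langle z,\theta\rangle_+^2-k(\theta,\lambda)^2,$$

$$K(\lambda)=\{z:\langle z,\theta\rangle\le k(\theta,\lambda)\text{ for all }\theta\}.$$

With $\tau=\ell/w$ we have $k(\theta_\phi,\lambda)=2\sqrt{w\ell}\,\kappa(\phi)$. Therefore

$$K(\lambda)=2\sqrt{w\ell}\,N_e^{\ell/w},\qquad \sqrt{w\ell}\,\|\theta+e\|\le k(\theta,\lambda)\le2\sqrt{w\ell}.\tag{3.3}$$

Let $\Gamma(\lambda)=\{2\sqrt{w\ell}\,\gamma_e^{\ell/w}(\phi):|\phi|<\pi\}$ be the curved part of the boundary of $K(\lambda)$.

**Lemma 3.1.** *Let $\lambda\ne0$. The minimizers in (3.1) are*

$$\omega=w-\langle\lambda,\theta\rangle,\qquad y=\langle z,\theta\rangle_+\theta,\qquad u=\omega\theta,\tag{3.4}$$

*where $\theta$ maximizes $F$ on the unit circle. In particular, $\|u\|\le2w_+$. Moreover:*

(i) *if $z\notin K(\lambda)$, the maximizer is unique and satisfies $\langle z,\theta\rangle>k(\theta,\lambda)$;*

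(ii) *if $z\in K(\lambda)\setminus\Gamma(\lambda)$, the only maximizer is $-e$, and $y=0$;*

(iii) *if $z\in\Gamma(\lambda)$ has parameter $\phi$, the maximizers are $-e$ and $\theta_\phi$.*

*Every maximizer with $\langle z,\theta\rangle>0$ satisfies*

$$\langle z,\theta\rangle\langle z,\theta^\perp\rangle=q(\theta,\lambda):=(w-\langle\lambda,\theta\rangle)\langle\lambda,\theta^\perp\rangle.\tag{3.5}$$

*Proof.* Write $u=\omega\theta$, where $\|\theta\|\le1$, and $\theta=y/\|y\|$ if $y\neq0$. Minimizing over $\omega$ gives $\omega=w-\langle\lambda,\theta\rangle>0$ and the value $w^2-(w-\langle\lambda,\theta\rangle)^2+\|y-z\|^2$. For $y=0$ the unique best $\theta$ is $-e$, so we may always take $\|\theta\|=1$. Minimizing over $y\in\mathbb R_+\theta$ leaves a constant minus $F(\theta)$. This proves (3.4), and (3.5) is the stationarity condition.

We claim that at most one maximizer has $\langle z,\theta\rangle>0$. Suppose that $\theta^1\ne\theta^2$ both do. Then $\max F-\langle z,\theta\rangle^2+k(\theta,\lambda)^2$ is a nonzero trigonometric polynomial of degree at most two. It has double zeros at $\theta^1,\theta^2$ and is nonnegative near them. Hence it equals $(\langle n,\theta\rangle-b)^2$, where $\langle n,\cdot\rangle=b$ is an equation of the line through $\theta^1$ and $\theta^2$.

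Comparing odd parts gives $w\lambda=-bn$, so $n$ is parallel to $e$. Comparing even parts shows that $zz^T+\lambda\lambda^T+nn^T$ is a multiple of $I_2$, so $z\perp e$. But $\theta^1+\theta^2$ is a multiple of $n$. Thus $\langle z,\theta^1+\theta^2\rangle=0$, a contradiction.

Finally, $\max F\ge F(-e)\ge0$, and $\max F=0$ exactly when $z\in K(\lambda)$. The claim now gives (i). For $z\in K(\lambda)$, the maximizers are $-e$ and the normals of the active constraints, so Lemma 2.1(i) and the claim give (ii) and (iii). □

Equation (3.5) reduces to a quartic. In the range considered, $D$ and a supergradient can therefore be evaluated by solving $m$ univariate quartics. For $\lambda=0$ we have $K(0)=\{0\}$, and for $z\ne0$ the unique minimizer is (3.4) with $\theta=\xi$.

## 4. PERTURBATION OF THE MULTIPLIER

We begin with customers that are far from $K(\lambda)$.

**Lemma 4.1.** *Let $z\neq0$ and let $\varepsilon>0$ be sufficiently small, depending only on $w_\pm$. On the disc $\ell\le\varepsilon\min\{1,\|z\|^2\}$, the set $U(z,\lambda)$ is a single point $u(\lambda)$. The map $u$ is smooth, $u(0)=w\xi$, and*

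$$\big\|\mathcal Ju(\lambda)+w^2\|z\|^{-2}\xi^\perp(\xi^\perp)^T\big\|\le C(1+\sqrt\varepsilon\,\|z\|^{-2}).$$

*Proof.* By (3.3), $z\notin K(\lambda)$. Let $t$ be the angle from $\xi$ to the unique maximizer $\theta$. The inequality $F(\theta)\ge F(\xi)$ gives $\|z\|^2(1-(\cos t)_+^2)\le4w\ell$, so $t=O(\sqrt\varepsilon)$.

Equation (3.5) reads $\frac12\|z\|^2\sin2t+q=0$. Its $t$-derivative is $\|z\|^2(1+O(\varepsilon))$, and $\nabla_\lambda q=w\theta^\perp+O(\ell)$. By the implicit function theorem, $\nabla t=-\|z\|^{-2}(w\xi^\perp+O(\sqrt\varepsilon))$. Now (3.4) gives $\mathcal Ju=-\theta\theta^T+(w\theta^\perp+O(\ell))\nabla t^T$, and the estimate follows. □

Closer to the site the response is discontinuous, but it is Lipschitz on average. Define

$$T(\lambda,\delta)=\bigcup_{\lambda'\in B(\lambda,\delta)}\operatorname{bd}K(\lambda'),\qquad \operatorname{osc}(z;\lambda,\delta)=\operatorname{diam}\bigcup_{\lambda'\in B(\lambda,\delta)}U(z,\lambda').$$

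**Lemma 4.2.** (i) *We have $|T(\lambda,\delta)|\le C\delta$. A point outside $T(\lambda,\delta)$ belongs to all or to none of the sets $K(\lambda')$ with $\lambda'\in B(\lambda,\delta)$.*

(ii) *If $2\delta\le\ell\le R^2$, then*

$$\int_{\|z\|\le R}\operatorname{osc}(z;\lambda,\delta)\,dz\le C\delta R^2/\ell .$$

*Proof.* (i) If $\ell<2\delta$, then $T(\lambda,\delta)$ lies in a disc of radius $C\sqrt\delta$. Otherwise the parametrization of $\Gamma(\lambda')$ has $\phi$-derivative $O(\sqrt\ell)$ and $\lambda'$-derivative $O(1/\sqrt\ell)$. By Lemma 2.1(i), $T(\lambda,\delta)$ then lies within distance $C\delta/\sqrt\ell$ of a curve of length $C\sqrt\ell$. The area bound follows in both cases.

The second statement holds because $\max_\theta\{\langle z,\theta\rangle-k(\theta,\lambda')\}$ is continuous in $\lambda'$ and vanishes only if $z\in\operatorname{bd}K(\lambda')$.

(ii) The oscillation is bounded, so $T(\lambda,\delta)$ contributes at most $C\delta$. Consider the points outside $T(\lambda,\delta)$. Those in all the sets $K(\lambda')$ have oscillation at most $C\delta/\ell$, by Lemma 3.1(ii).

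For a point $z$ in none of these sets, the maximizer is unique and hence continuous in $\lambda'$. It sweeps out an arc $A(z)$, and the oscillation is at most $C(\delta+|A(z)|)$. By Fubini's theorem, it remains to integrate over $\theta$ the area of the set $Z_\theta$ of such points with $\|z\|\le R$ and $\theta\in A(z)$.

The directions with $\|\theta+e\|<4\delta/\ell$ have measure at most $C\delta/\ell$ and contribute at most $C\delta R^2/\ell$. For any other direction, write $z\in Z_\theta$ as $r\theta+t\theta^\perp$. Since $\|\lambda'/\|\lambda'\|-e\|\le2\delta/\ell$, Lemma 3.1(i), (3.3) and (3.5) give

$$c\sqrt\ell\,\|\theta+e\|\le r\le R,\qquad |rt-q(\theta,\lambda)|\le C\delta .$$

Hence $|Z_\theta|\le C\delta\big(\log\frac{R}{c\sqrt\ell\|\theta+e\|}\big)_+$. The integral of this bound over $\theta$ is at most $C\delta(1+\log(R^2/\ell))$. □

The next lemma computes the area of the positions at which a customer is tied, when the multiplier reacts to that customer with stiffness $h$.

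**Lemma 4.3.** *Let $\lambda^0=\ell e$, and let $h,R,\varepsilon>0$ satisfy $\ell\le\varepsilon$, $h\ell\ge1/\varepsilon$ and $R^2\ge8w\ell$. Suppose that measurable maps $z\mapsto\lambda_z,v_z$ on $B(0,R)$ satisfy*

$$v_z\in\operatorname{conv}U(z,\lambda_z),\qquad \|h(\lambda_z-\lambda^0)-v_z\|\le\varepsilon.\tag{4.1}$$

*Then each of the sets*

$$\{z:z\in\Gamma(\lambda_z)\}\ \supset\ \{z:v_z\notin U(z,\lambda_z)\}$$

*has area $(3\pi w^2+o(1))/h$ as $\varepsilon\to0$, uniformly in the other data.*

*Proof.* All $\lambda_z$ lie in $B_0=B(\lambda^0,(2w_++1)/h)$, whose radius is $O(\varepsilon\ell)$. Fix $\beta\in(0,1)$, and let $V$ be the union of the rays through $\gamma_e^0(\phi)$ with $|\phi|\le\pi-\beta$. For small $\varepsilon$ and $\lambda\in B_0$, a point of $\Gamma(\lambda)\setminus V$ has parameter $|\phi|\ge\pi-2\beta$. As in Lemma 4.2(i), all such points together cover an area of at most $C(\beta+\varepsilon)/h$.

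Fix a ray of $V$, with parameter $\phi$ and direction $\xi$, and put $j=w(\theta_\phi+e)$. The numbers $\langle\xi,e\rangle$, $\langle\xi,\theta_\phi\rangle$ and $\|j\|$ have a positive lower bound depending on $\beta$. The estimates below are uniform for fixed $\beta$.

By Lemma 2.1(ii), for $\lambda\in B_0$ the ray meets $\Gamma(\lambda)$ at a single point $\sqrt{P(\lambda)}\,\xi$, with normal $\theta(\lambda)=\theta_\phi+o(1)$. Both depend smoothly on $\lambda$. Differentiate the identity $P\langle\xi,\theta\rangle^2=k(\theta,\lambda)^2$. The terms containing the derivative of $\theta$ cancel by (3.5), so

$$\nabla P=\frac{2(w+\|\lambda\|)\lambda/\|\lambda\|+2(w-\langle\lambda,\theta\rangle)\theta}{\langle\xi,\theta\rangle^2}=\frac{2j}{\langle\xi,\theta_\phi\rangle^2}+o(1).\tag{4.2}$$

Thus only points of the ray with $\|z\|^2=P(\lambda^0)+O(1/h)$ need be considered. For these points,

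$$v_z=-we+t_zj+o(1).\tag{4.3}$$

Here $t_z=0$ if $\|z\|^2<P(\lambda_z)$, and $t_z=1$ if $\|z\|^2>P(\lambda_z)$. In the case of equality, $t_z\in[0,1]$ is the coefficient in $v_z$ of the minimizer with $y\ne0$.

The first and third cases of (4.3) follow from Lemma 3.1(ii) and (iii). In the second case, $z/(2\sqrt{w\ell})=\gamma_e^0(\phi)+o(1)$. By Lemma 3.1(i), any limit of the maximizers is then the normal of a constraint of $N_e$ active at $\gamma^0_e(\phi)$. By Lemma 2.1, the only such normal is $\theta_\phi$.

Combining (4.1)–(4.3), we obtain

$$P(\lambda_z)=a+b\,(t_z+o(1)),\qquad a=P(\lambda^0-we/h),\qquad b=\frac{2\|j\|^2}{h\langle\xi,\theta_\phi\rangle^2}.$$

If $z\in\Gamma(\lambda_z)$, then $(\|z\|^2-a)/b\in[-o(1),1+o(1)]$. Conversely, suppose that this ratio lies in $[o(1),1-o(1)]$, for a suitable positive $o(1)$. Then $t_z=0$ would force $\|z\|^2>P(\lambda_z)$, and $t_z=1$ would force $\|z\|^2<P(\lambda_z)$. Both contradict the definition of $t_z$. Hence $0<t_z<1$ and $v_z\notin U(z,\lambda_z)$.

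Each of the two sets therefore meets the ray in a set of measure $(1+o(1))b$ with respect to the variable $\|z\|^2$. By Lemma 2.1(ii), the polar angle of the ray has derivative $\frac34\langle\xi,\theta_\phi\rangle^2$ in $\phi$. The area inside $V$ is thus

$$(1+o(1))\int_{|\phi|\le\pi-\beta}\frac{3\|j\|^2}{4h}\,d\phi=(1+o(1))\frac{3w^2}h\int_{|\phi|\le\pi-\beta}\cos^2\frac\phi2\,d\phi .$$

Let $\varepsilon\to0$ and then $\beta\to0$. □

## 5. DUALITY GAP AND CONVERGENCE BEHAVIOR

Throughout this section Assumption 1.1 holds and $m$ is large. A subscript $i$ on $K$, $T$ or $\operatorname{osc}$ means that $w=\bar w_i$. Set

$$R^2=L^{1/4}s/h,\qquad \mathbb B=B(0,L^{1/8}s/h),\qquad \nu=mR^2,\qquad \delta=4w_+/h .$$

Since $h\asymp mL$ and $\log s\ge L$, we have $\log(1/R^2)=L+O(\log L)$, and $\nu\asymp sL^{-3/4}$ exceeds every power of $L$.

Let $I=\{i:\|z_i\|\le R\}$, and let $\mathcal F$ be the $\sigma$-field generated by $I$ and the $z_i$ with $i\notin I$. Given $\mathcal F$, the $z_i$ with $i\in I$ are independent, with density $(1+o(1))/(\pi R^2)$ uniformly on $B(0,R)$.

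For $i\notin I$, Lemma 4.1 applies on $\mathbb B$ with $\varepsilon=L^{-1/8}$. These customers are therefore never tied on $\mathbb B$, and we may define

$$g(\lambda)=\sum_{i\notin I}u_i(\lambda)-G(\lambda)\hat x,\qquad S_0=g(0).$$

**Lemma 5.1.** *We have $s/\|S\|=O_P(1)$. There are a deterministic sequence $\eta\to0$ and an event $\mathcal E\in\mathcal F$, with $\mathbb P(\mathcal E)=1-O(L^{-A})$ for every $A>0$, on which*

$$\sum_{i\in I}\bar w_i^2=(2+o(1))\frac{hR^2}L,\qquad \#I+\|S-S_0\|\le C\nu,\qquad \|S_0\|\le L^{1/9}s,\tag{5.1}$$

$$\|g(\lambda)-g(\lambda')+h(\lambda-\lambda')\|\le\eta h\|\lambda-\lambda'\|\qquad(\lambda,\lambda'\in\mathbb B).\tag{5.2}$$

*The event $\mathcal E'=\mathcal E\cap\{\|S_0\|\ge L^{-1/9}s\}$ has probability tending to one.*

*Proof.* The sum in (5.1) has mean $(1+o(1))\pi\rho R^2W$ and variance $O(\nu)$. It lies within $\nu^{2/3}$ of its mean with probability $1-O(\nu^{-1/3})$. This gives the first two relations. The third follows from Hoeffding's inequality, by which $\|S-\mathbb ES\|>\frac12L^{1/9}\sqrt m$ has probability at most $4\exp(-cL^{2/9})$.

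Let

$$H=\sum_{i\notin I}\bar w_i^2\|z_i\|^{-2}\xi_i^\perp(\xi_i^\perp)^T .$$

Polar coordinates and the continuity of $p$ at $x_\infty$ give

$$\mathbb EH=\pi\rho W\log(1/R)\,(I_2+o(1))=h(I_2+o(1)).$$

Also $\mathbb E\|H-\mathbb EH\|_F^2\le Cm/R^2=Cm^2/\nu$. Thus $\|H-\mathbb EH\|\le m$ with probability $1-O(1/\nu)$. In that case Lemma 4.1 gives (5.2), because the error

$$\|H-hI_2\|+Cm+CL^{-1/16}\operatorname{Tr}H+\|\hat x\|^2$$

is $o(h)$. We let $\mathcal E$ be the event that the stated bounds on $\sum_{i\in I}\bar w_i^2$, $S_0$ and $H$ hold.

Finally, the central limit theorem gives

$$(S-\mathbb ES)/\sqrt W\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{Cov}\frac{\bar a_1-x_\infty}{\|\bar a_1-x_\infty\|}.\tag{5.3}$$

Here $\Sigma\succ0$, since a nonatomic law on the circle is not supported on a line. Passing to subsequences along which $\mathbb ES/\sqrt W$ converges or tends to infinity, we get $s/\|S\|=O_P(1)$. Since $\nu=o(L^{-1/9}s)$, it follows that $\mathbb P(\mathcal E')\to1$. □

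**Lemma 5.2.** *On $\mathcal E$, let $J\subset I$ and $\|v\|\le2w_+$. The function $D-\sum_{i\in J}\psi_i+2\langle\cdot,v\rangle$ has a unique maximizer $\Lambda_J(v)$. It lies in $\frac12\mathbb B$ and is characterized by*

$$0\in g(\lambda)+\sum_{i\in I\setminus J}\operatorname{conv}U_i(\lambda)+v.\tag{5.4}$$

*With $\lambda_J=\Lambda_J(0)$ and $j\in I\setminus J$, we have*

$$\|h\lambda_J-S_0\|\le C(\eta\|S_0\|+\nu),\qquad\|\Lambda_J(v)-\lambda_J\|\le\delta,\qquad\|\lambda_J-\lambda_{J\cup\{j\}}\|\le\delta.\tag{5.5}$$

*Proof.* On $\mathbb B$, the right side of (5.4) is half the superdifferential. By (5.1) and (5.2), all its elements have the form

$$S_0-h\lambda+O(\eta h\|\lambda\|+\nu).\tag{5.6}$$

They point strictly inward on the boundary of $\frac12\mathbb B$, so there is a maximizer inside this disc. By (5.2) the function is strongly concave on $\mathbb B$, so the maximizer is unique. The first bound follows from (5.6).

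The maps $-\operatorname{conv}U_i$ are monotone. Hence (5.2) and (5.4) give $\|\Lambda_J(v)-\lambda_J\|\le\|v\|/((1-\eta)h)\le\delta$. Finally, (5.4) shows that $\lambda_J=\Lambda_{J\cup\{j\}}(v)$ for some $v\in\operatorname{conv}U_j(\lambda_J)$, which gives the last bound. □

The dual solution is $\lambda^*=\lambda_\emptyset$. Given $\mathcal F$, the vector $\lambda_J$ is independent of the $z_j$ with $j\in J$. We can now prove the main results.

**Theorem 5.1.** *Under Assumption 1.1,*

$$\mathbb P(\sigma^*>d^*)=\frac{6+o(1)}L .$$

*With probability $1-(6+o(1))/L$, the function $D$ has a unique maximizer $\lambda^*$ and no customer is tied there. In that case $G(\lambda^*)$ and the minimizers of (3.1) form the unique global solution of (1.2). If $\mathbb ES=0$, the probability of a gap is $(12+o(1))/\log m$.*

*Proof.* We condition on $\mathcal F$. All ties refer to $\lambda^*$.

*Step 1: a first bound.* Work on $\mathcal E$. If $i\in I$ is tied, then $z_i\in T_i(\lambda_{\{i\}},\delta)$ by (5.5). Lemma 4.2(i) gives

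$$\mathbb P(i\text{ is tied}\mid\mathcal F,\ (z_j)_{j\ne i})\le C/(hR^2).\tag{5.7}$$

Summing over $I$, a tie has conditional probability at most $C\nu/(hR^2)\le C/L$. Therefore the complement of $\mathcal E'$ contributes only $o(1/L)$ to the probabilities in question. From now on we work on $\mathcal E'$, where (5.5) gives $h\|\lambda_J\|\ge\frac12L^{-1/9}s$ for all $J$.

*Step 2: the other nearby customers hardly react.* For $i\in I$, let $\mathcal G_i$ be the event that

$$z_j\notin T_j(\lambda_{\{i\}},\delta)\ \text{ for all }j\in I\setminus\{i\},\qquad \sum_{j\in I\setminus\{i\}}\operatorname{osc}_j(z_j;\lambda_{\{i\}},\delta)\le L^{-1/4}.$$

This event does not depend on $z_i$. We have $B(\lambda_{\{i\}},\delta)\subset B(\lambda_{\{i,j\}},2\delta)$, and the larger disc is independent of $z_j$. By Lemma 4.2(i), the first condition fails with probability at most $C/L$. By Lemma 4.2(ii), the sum has expectation at most $C\nu/(L^{-1/9}s)\le CL^{-1/2}$. Markov's inequality now gives

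$$\mathbb P(\mathcal G_i\mid\mathcal F)\ge1-CL^{-1/4}.\tag{5.8}$$

*Step 3: the probability of one tie.* On $\mathcal G_i$, subtract the inclusions (5.4) for $v$ and for $0$, with $J=\{i\}$. Using (5.2) and (5.5), we obtain

$$\|h(\Lambda_{\{i\}}(v)-\lambda_{\{i\}})-v\|\le4w_+\eta+L^{-1/4}\qquad(\|v\|\le2w_+).$$

For each position $z\in B(0,R)$ of customer $i$, let $\lambda_z$ be the resulting dual solution. It lies in $B(\lambda_{\{i\}},\delta)$, so no other customer is tied. Put

$$v_z=G(\lambda_z)\hat x-\sum_{j\ne i}u_j(\lambda_z).$$

By (5.4), $v_z\in\operatorname{conv}U(z,\lambda_z)$ and $\lambda_z=\Lambda_{\{i\}}(v_z)$. Thus Lemma 4.3 applies with $\lambda^0=\lambda_{\{i\}}$ and a deterministic $\varepsilon\to0$.

Let $\mathcal A_i=\mathcal G_i\cap\{v_{z_i}\notin U_i(\lambda^*)\}$. By Lemma 4.3, (5.7) and (5.8), both $\mathbb P(i\text{ is tied}\mid\mathcal F)$ and $\mathbb P(\mathcal A_i\mid\mathcal F)$ equal

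$$(3+o(1))\,\frac{\bar w_i^2}{hR^2},$$

uniformly in $i$. By (5.1), these numbers sum to $(6+o(1))/L$. This bounds the probability of a tie from above, and by Proposition 3.1 it also bounds the probability of a gap.

*Step 4: the lower bound.* On $\mathcal A_i$, customer $i$ is the only tied customer. Hence the events $\mathcal A_i$ are disjoint. Suppose that $\sigma^*=d^*$ on $\mathcal A_i$. By Proposition 3.1, an optimal solution has $G=G(\lambda^*)$, $u_j=u_j(\lambda^*)$ for $j\ne i$, and $u_i\in U_i(\lambda^*)$. Feasibility forces $u_i=v_{z_i}$, a contradiction. Each $\mathcal A_i$ therefore produces both a tie and a gap, which gives the matching lower bound. □

**Theorem 5.2.** *Under Assumption 1.1, for every $A>0$ we have $\sigma^*-d^*\le C/h$ with probability $1-O(L^{-A})$. Moreover,*

$$\lambda^*=\frac{S+o_P(\|S\|)}h,\qquad \sigma^*=(1+o_P(1))\frac{\|S\|^2}h,\qquad \frac{\sigma^*-d^*}{\sigma^*}=O_P(s^{-2}).$$

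*Proof.* Work on $\mathcal E$. By (5.4) and the Shapley–Folkman lemma, there are $u_i^*\in U_i(\lambda^*)$, $i\in I$, such that $\|g(\lambda^*)+\sum_{i\in I}u_i^*\|\le8w_+$. By (5.2), the map

$$\lambda\mapsto\lambda+\frac1h\Big(g(\lambda)+\sum_{i\in I}u_i^*\Big)$$

is a contraction of $B(\lambda^*,4\delta)\subset\mathbb B$ into itself. Let $\lambda'$ be its fixed point.

Use the chosen minimizers at $\lambda^*$ for $i\in I$, and the minimizers at $\lambda'$ for $G$ and for $i\notin I$. The resulting point is feasible, so its cost equals its Lagrangian value at $\lambda^*$. Put $D_0=\psi_0+\sum_{i\notin I}\psi_i$, so that $\nabla D_0=2g$. The cost exceeds $d^*$ by

$$D_0(\lambda')+2\langle g(\lambda'),\lambda^*-\lambda'\rangle-D_0(\lambda^*)\le(1+\eta)h\|\lambda^*-\lambda'\|^2\le C/h .$$

Next, integrating (5.6) along a segment gives

$$D(\lambda)=2\langle S,\lambda\rangle-h\|\lambda\|^2+O(\eta h\|\lambda\|^2+\nu\|\lambda\|)\qquad(\lambda\in\mathbb B).\tag{5.9}$$

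On $\mathcal E'$ we have $\nu=o(\|S\|)$ and $\|S\|\to\infty$. Hence (5.5) gives the formula for $\lambda^*$, and (5.9) gives $d^*=(1+o(1))\|S\|^2/h$. The other assertions follow from the gap bound and $s/\|S\|=O_P(1)$. □

**Theorem 5.3.** *Under Assumption 1.1, write $\lambda^*=\ell^*e^*$ with $\|e^*\|=1$. With probability tending to one, the unique solution $(G^*,w^*,a^*)$ of (1.2) satisfies, for all $i$,*

$$a_i^*=\hat x\iff z_i\in K_i(\lambda^*),\qquad N_{e^*}\subset\frac{K_i(\lambda^*)}{2\sqrt{\bar w_i\ell^*}}\subset(1+o(1))N_{e^*}.$$

*Furthermore,*

$$\sum_{i:\,a_i^*=\hat x}\bar w_i=(3+o_P(1))\frac{\|S\|}L,$$

*and the changes in $G$ and $w$ account for a fraction $O_P(1/L)$ of $\sigma^*$.*

*Proof.* The first display follows from Theorem 5.1, Lemma 3.1, (3.3) and Lemma 2.1(iii).

Condition on $\mathcal F$, work on $\mathcal E'$, and put $\tilde\lambda=S_0/h$. Only customers in $I$ can lie in $K_i(\tilde\lambda)$ or $K_i(\lambda^*)$. By (5.5) and Lemma 4.2(i), these two sets differ only inside an $\mathcal F$-measurable set of area $o(\|\tilde\lambda\|)$. By Markov's inequality, such sets contain $o_P(m\|\tilde\lambda\|)=o_P(\|S\|/L)$ customers in total.

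Since $|K_i(\tilde\lambda)|=(\frac{3\pi}2+o(1))\bar w_i\|\tilde\lambda\|$, the total demand of the customers with $z_i\in K_i(\tilde\lambda)$ has conditional mean

$$\Big(\frac32+o(1)\Big)\frac{\|\tilde\lambda\|}{R^2}\sum_{i\in I}\bar w_i^2=(3+o(1))\frac{\|S_0\|}L .$$

This mean tends to infinity, and the variance is at most $w_+$ times the mean. Chebyshev's inequality proves the second display. Finally, the changes in $G$ and $w$ cost at most $(m+\|\hat x\|^2)\|\lambda^*\|^2$, while $\sigma^*=(1+o_P(1))h\|\lambda^*\|^2$. □

## 6. THE RELOCATION THRESHOLD

Theorem 5.2 and (5.3) give the following answer to the question of Section 1.1.

**Corollary 6.1.** *Let Assumption 1.1 hold. If $\mathbb ES=0$, then*

$$\sigma^*\log m\ \Rightarrow\ \frac4{\pi\rho}\|Z\|^2,\qquad Z\sim\mathcal N(0,\Sigma).$$

*If instead $\|\mathbb ES\|/\sqrt m\to\infty$, then $\sigma^*\log m\to\infty$ in probability.*

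For example, if $p$ is radially symmetric about $x_\infty$, then $\|Z\|^2$ is a standard exponential variable. The threshold

$$\alpha=\frac{4\log(1/\varepsilon)}{\pi\rho\log m}$$

then relocates a correctly placed warehouse with limiting probability $\varepsilon$.

**Remark 6.1.** Linearization gives the wrong constant. If the optimality condition is linearized at the estimates and the sign constraints are ignored, the value is $S^T\bar H^{-1}S$. Here $\bar H$ is the sum defining $H$, extended to all customers, plus a matrix of norm $O(m)$.

With probability tending to one, no customer lies within $(m\log m)^{-1/2}$ of $\hat x$. Truncated at this radius, the sum has mean $\frac\pi2\rho W\log m\,(I_2+o(1))$ and variance $O(m^2\log m)$. For $\mathbb ES=0$, the linearized value is therefore $(\frac12+o_P(1))\sigma^*$.

**Remark 6.2.** Take $\bar w_i=1$, $\hat x=0$, $\bar G=0$ and $\mathbb ES=0$. Let $\mathcal W_m$ be the squared 2-Wasserstein distance from the empirical measure to the set of laws under which $z/\|z\|$, taken as $0$ at the origin, has mean zero. By [4, Proposition 3], $m\mathcal W_m$ is the supremum of the dual function obtained by fixing $\omega=1$ in (3.1).

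That concave function lies between $D$ and $D+m\|\lambda\|^2$, so it also satisfies (5.9), with a different $\eta\to0$. Hence $(m\log m)\mathcal W_m\Rightarrow4\|Z\|^2/(\pi\rho)$. The normalization for smooth estimating equations in [4] is $m$.

The next theorem supplies the lower-order terms of $\sigma^*$.

**Theorem 6.1.** *In addition to Assumption 1.1, suppose that $\bar w_i=1$, $\hat x=x_\infty$, $\mathbb ES=0$ and $|p(\hat x+z)-\rho|\le C\|z\|$. Define*

$$M=\mathbb E[\xi_1\xi_1^T]+\lim_{r\searrow0}\Big(\int_{\|z\|>r}\frac{\xi^\perp(\xi^\perp)^T}{\|z\|^2}\,p(\hat x+z)\,dz-\pi\rho\log\frac1r\,I_2\Big).$$

*Then*

$$\sigma^*=\max_{\|\lambda\|\le m^{-1/2}}\Big\{2\langle S,\lambda\rangle-m\lambda^TM\lambda-\frac\pi2\rho m\|\lambda\|^2\Big(\log\frac1{\|\lambda\|}+\frac{11}2\Big)\Big\}+O_P(m^{-1/4}\log m).$$

*Proof.* By the condition on $p$, the limit defining $M$ exists, with error $O(r)$. By Theorem 5.1 and Lemma 5.2, with probability tending to one $\sigma^*$ is the maximum of $D$ over $\ell\le m^{-1/2}$. Put $\chi(z,\lambda)=\psi(z,\lambda)-2\langle\lambda,\xi\rangle$, so that

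$$D(\lambda)=2\langle S,\lambda\rangle+\sum_i\chi(z_i,\lambda)+O(\ell^2).$$

Define

$$\chi^0(z,\lambda)=\min_{\|\theta\|=1}\{\|z\|^2-\langle z,\theta\rangle_+^2+2\langle\lambda,\theta-\xi\rangle\}=\ell\,\chi^0(z/\sqrt\ell,e).$$

By Lemma 3.1, $\chi$ is the same minimum with the extra term $-\langle\lambda,\theta\rangle^2$. In both problems, comparison with $\theta=\xi$ shows that every minimizer satisfies $\|\theta-\xi\|\le C\sqrt\ell/\|z\|$. Hence

$$|\chi-\chi^0|\le\ell^2,\qquad \chi=\chi^0-\langle\lambda,\xi\rangle^2+O(\ell^{5/2}/\|z\|).$$

For large $\|z\|$ and a small angle $t$ from $\xi$ to $\theta$, the function minimized in $\chi^0(z,e)$ is $(\|z\|^2+O(1))\sin^2t+2\langle e,\xi^\perp\rangle\sin t$. It follows that

$$f(z):=\chi^0(z,e)+\mathbf 1_{\{\|z\|>1\}}\frac{\langle e,\xi^\perp\rangle^2}{\|z\|^2}=O\big((1+\|z\|)^{-4}\big).$$

These estimates give $|\chi|\le C\ell$, $\mathbb E\chi^2\le C\ell^3$ and

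$$\mathbb E\chi=-\lambda^TM\lambda-\frac\pi2\rho\ell^2\log\frac1\ell+\rho\ell^2\int f\,dz+O(\ell^{5/2}).$$

The function $\chi$ is uniformly Lipschitz in $\lambda$. Bernstein's inequality on a net of mesh $m^{-2}$ therefore gives

$$\sup_{\ell\le m^{-1/2}}\Big|\sum_i\chi(z_i,\lambda)-m\mathbb E\chi\Big|=O_P(m^{-1/4}\log m).$$

It remains to prove that $\int f\,dz=-11\pi/4$.

Put

$$\Phi(z)=\max_\theta\{\langle z,\theta\rangle_+^2-2\langle e,\theta\rangle\}=\|z\|^2-2\langle e,\xi\rangle-\chi^0(z,e).$$

Then $\Phi\ge2$. For $a>2$, the set $\{\Phi\le a\}$ is described by the inequalities $\langle z,\theta_\phi\rangle\le b(\phi):=\sqrt{a+2\cos\phi}$. Since

$$b^3(b+b'')=a^2+3a\cos\phi+3\cos^2\phi-1\ge a^2/4-1>0,$$

the function $b$ is its support function. Its area is therefore

$$\frac12\int_{-\pi}^{\pi}(b^2-b'^2)\,d\phi=\pi a-\frac\pi4\big(a-\sqrt{a^2-4}\big).$$

Integrating in $a$, we find that as $a\to\infty$,

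$$\int(a-\Phi)_+\,dz=\frac\pi2a^2-\frac\pi2\log a-\frac{7\pi}4+o(1).$$

On the other hand, the definition of $f$ gives

$$\int_{\|z\|^2\le a}(a-\Phi)\,dz=\frac\pi2a^2-\frac\pi2\log a+\int f\,dz+o(1).$$

The two integrands differ only where $\|z\|^2=a+O(1)$. There $a-\Phi=a-\|z\|^2+2\cos\vartheta+O(1/a)$, where $\vartheta$ is the polar angle from $e$. The first integral thus exceeds the second by $\int_0^{2\pi}\cos^2\vartheta\,d\vartheta+o(1)=\pi+o(1)$. Hence $\int f\,dz=-11\pi/4$. □

## 7. CONCLUSION

We have analyzed the inverse Weber problem of [13] for independent planar customers and a site that is asymptotically optimal, in the sense of Assumption 1.1. The customers outside a small disc make the dual strongly concave with modulus of order $mL$. The discontinuous responses inside the disc contribute only a term of order $m$. As a result, the duality gap is positive with probability $(6+o(1))/L$. The same analysis gives the optimal value, the set of customers moved onto the site, and a calibrated relocation threshold.

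The results are asymptotic and do not cover sites at which the expected cost has gradient of order $m$. For such sites $L$ stays bounded, and we have not determined the probability of a gap.
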